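\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PS}{\textup{\textsf{PSPACE}}}
\DeclareMathOperator{\run}{run}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The limiting predictions of logistic regression are \PS-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent on the logistic risk follows a ray which is described by convex programs.
This paper asks whether its eventual predictions admit such a description too.
On every data set, the predicted probability converges at every test point.
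However, it is \PS-hard to tell whether the limit is below $0.01$ or above $0.99$, no matter how small the step sizes are.
Hardness holds for nonseparable data with binary features.
It also holds for separable data with margin $1/2$ and a single support vector, where the problem with unit step sizes is \PS-complete.
Consequently, no efficiently computable regularizer, convex or not, captures the full implicit bias of logistic regression, unless $\mathsf{P}^{\mathsf{NP}}=\PS$.
\end{abstract}

\section{Introduction}

Given examples $((x_i,y_i))_{i=1}^n$, write $z_i:=y_ix_i\in\R^d$, and consider gradient descent on the logistic risk:
\[
\cR(w):=\frac1n\sum_{i=1}^n\ln\big(1+e^{-\ip{z_i}{w}}\big),
\qquad w_0:=0,\qquad w_{t+1}:=w_t-\eta_t\nabla\cR(w_t).
\]
At a test point $x$, iterate $w_t$ predicts the probability $\sigma(\ip{w_t}{x})$, where $\sigma(a):=1/(1+e^{-a})$.

\citet{JT} showed that the iterates follow a ray $\{\bar v+r\bar u:r\ge0\}$.
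They split the data into a strongly convex part, which spans a subspace $S$ and has optimum $\bar v$, and a separable part, which has maximum margin direction $\bar u\in S^\perp$.
They then proved $\Pi_Sw_t\to\bar v$ and $w_t/|w_t|\to\bar u$.
Much of the appeal of this result is that the algorithm disappears from the answer: $\bar u$ and $\bar v$ solve convex programs written down from the data.

The ray fixes the eventual prediction when $\ip{\bar u}{x}\ne0$ and when $x\in S$.
It is silent on the rest of the hyperplane $\bar u^\perp$.
Yet this hyperplane carries the weight of every feature which is absent from the support vectors and the strongly convex part, and it is where one decides which of many parallel rays is the true asymptote.
So what does gradient descent eventually predict, and can the algorithm again be removed from the answer?

It turns out that the limit always exists, and that convex programs describe all of it except for one vector.
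That vector can record the outcome of an arbitrary polynomial-space computation.

\begin{theorem}[Simplification of Theorems~\ref{thm:conv}, \ref{thm:hard} and \ref{thm:space}]
Suppose $|z_i|\le1$, and $\eta_t\in(0,1]$ with $\sum_t\eta_t=\infty$.
\begin{enumerate}
\item \textbf{(Convergence of predictions.)}
The limit $P(x):=\lim_t\sigma(\ip{w_t}{x})$ exists for all data and all $x$.
It is determined by finitely many convex programs together with $\bar r:=\lim_t\Pi_{V^\perp}w_t$, where $V\supseteq S$ is a subspace depending only on the data.
\item \textbf{(Hardness.)}
Given the data and $x$, it is \PS-hard to distinguish $P(x)\ge0.99$ from $P(x)\le0.01$.
The reduction does not depend on the step sizes, and it can produce either
\begin{enumerate}
\item separable rational data with margin $1/2$, attained by exactly one example; or
\item nonseparable data with all training and test points in $\{0,1\}^d/\sqrt d$.
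\end{enumerate}
\item \textbf{(Completeness.)}
If $\eta_t=1$, the data is separable, and the iterates stay within bounded distance of a ray, then $\bar r$ can be approximated in polynomial space.
In particular, case \textup{(a)} is then \PS-complete.
\end{enumerate}
\end{theorem}

None of the usual sources of hardness is present: the risk is smooth and convex, each step decreases it, and the update map is nonexpansive.
The theorem concerns the limit, not runs of practical length, and the hard test points necessarily lie in $\bar u^\perp$.

The sections proceed as follows.

\paragraph{Problem structure (Section~\ref{sec:struct}).}
Repeating the maximum margin construction gives an expansion of $w_t$ with vanishing error, which isolates $\bar r$.

\paragraph{Hardness (Section~\ref{sec:hard}).}
An example pushes the weights only while its margin is nearly the smallest, and it never takes a push back.
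A weight can therefore compute the running maximum of a linear function of other weights, and running maxima suffice to evaluate quantified Boolean formulas.

\paragraph{Computing the limit (Section~\ref{sec:space}).}
The matching upper bound merges doubly exponentially many steps into exponentially many.

\paragraph{Related work (Section~\ref{sec:related}).}
Earlier results and borrowed ideas are collected at the end.

\subsection{Notation}

Throughout, $|\cdot|$ is the Euclidean norm, $|z_i|\le1$, $\eta_t\in(0,1]$, and $\tau_t:=\sum_{j<t}\eta_j\to\infty$.
Orthogonal projection onto a subspace $V$ is written $\Pi_V$.
Setting $p_i(w):=\sigma(-\ip{z_i}{w})/n$ gives $-\nabla\cR(w)=\sum_ip_i(w)z_i$.
Note that $|\nabla\cR|\le\cR$ and $\nabla^2\cR\preceq\min\{\cR,1/4\}I$.

Three results of \citet{JT} will be used.
\begin{itemize}
\item The examples split uniquely into a strongly convex part $I_0$ and a separable part $J_0$.
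The risk of $I_0$ has a unique minimizer $\bar v$ over $S:=\spn\{z_i:i\in I_0\}$.
If $J_0\neq\emptyset$, some unit vector in $S^\perp$ has positive margin on $J_0$; the best one is $\bar u$, with margin $\gamma$.
\item $\cR(w_{t+1})\le\cR(w_t)-\eta_t|\nabla\cR(w_t)|^2/2$.
Hence $\sum_t|w_{t+1}-w_t|^2\le2$ and $\ip{z_i}{w_t}\ge-n$.
\item For separable data and $\eta_t=1$, $\cR(w_t)\le1/t+\ln(t)^2/(2\gamma^2t)$.
\end{itemize}

\section{Problem structure}\label{sec:struct}

Two small examples show what can happen inside $\bar u^\perp$.
Both have $z_1=(1/2,0)$ and $\bar u=e_1$.

\paragraph{A second logarithm.}
Let $z_2=(1/2,1/2)$.
This example attains the margin but has dual multiplier zero.
The second weight diverges like $\ln\ln t$, so $P(e_2)=1$.

\paragraph{A frozen weight.}
Let $z_2=(3/4,1/2)$.
This example does not attain the margin, and its pushes have a finite sum.
The second weight stops at a positive value, which records the early part of the path.

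\paragraph{The general case.}
Set $V_0:=S$ and $v_0:=\bar v$.
For $k\ge1$, as long as $J_{k-1}\ne\emptyset$, let
\begin{equation}\label{eq:uk}
u_k:=\argmin\big\{|u|:\ u\perp V_{k-1},\ \ip{z_i}{u}\ge1\text{ for }i\in J_{k-1}\big\}.
\end{equation}
A \emph{multiplier} is a vector $q\ge0$, supported on the tight constraints, with $u_k-\sum_iq_iz_i\in V_{k-1}$.
Let $I_k$ be the union of the supports of all multipliers, and let $J_k$ consist of the remaining tight constraints.
Put $V_k:=V_{k-1}+\spn\{z_i:i\in I_k\}$ and
\begin{equation}\label{eq:vk}
v_k:=v_{k-1}+\argmin_{v\in V_k\cap V_{k-1}^\perp}\ \frac1n\sum_{i\in I_k}e^{-\ip{z_i}{v_{k-1}+v}}+\ip{u_k}{v}.
\end{equation}
The \emph{depth} $\nu$ is the first index with $J_\nu=\emptyset$, and $V:=V_\nu$.
When $\nu\ge1$, the first direction is $u_1=\bar u/\gamma$.
Define iterated logarithms by $L_0(\tau):=\tau$ and $L_k:=\ln(1+L_{k-1})$.

\begin{theorem}\label{thm:conv}
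The construction is well defined, $\nu\le d$, and there is $\bar r\in V^\perp$ such that
\[
w_t-\sum_{k=1}^\nu u_kL_k(\tau_t)\ \longrightarrow\ v_\nu+\bar r .
\]
Thus $P(x)$ is $1$ or $0$ according to the sign of the first nonzero $\ip{u_k}{x}$, and $P(x)=\sigma(\ip{v_\nu+\bar r}{x})$ if these all vanish.
\end{theorem}

For separable data, \citet{Soudry} proved this expansion with a bounded error.
The proof of convergence, given in the appendix, rests on the following comparison inequality.
Its point is that a small relative error in the weights placed on the examples enters squared.

\begin{lemma}\label{lem:compare}
Let $\tilde w_{t+1}=\tilde w_t+\eta_t\sum_i\omega_iz_i$ with $\omega_i\ge0$, and set $d_t:=w_t-\tilde w_t$.
If $\ip{z_i}{w_t}\geq-M$ and $\ip{z_i}{\tilde w_t}\ge-M$ for all $i$, then
\[
|d_{t+1}|^2\le|d_t|^2+2(1+e^M)\eta_t\sum_i\frac{(p_i(\tilde w_t)-\omega_i)^2}{p_i(\tilde w_t)}+|d_{t+1}-d_t|^2 .
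\]
\end{lemma}

The vector $\bar r$ is where implicit and explicit regularization part ways.
Take separable data of depth one, and let $\bar w$ minimize $\cR$ over a ball of growing radius.
Then $\bar w=\sum_i\alpha_iz_i$ with $\alpha_i\propto p_i(\bar w)$ and $\sum_i\alpha_i\le|\bar w|/\gamma$.
Since $\bar w/|\bar w|\to\bar u$ \citep{RZH}, each $\alpha_i$ with $i\notin I_1$ is exponentially small in $|\bar w|$.
Therefore $\Pi_{V^\perp}\bar w\to0$.

\section{Hardness}\label{sec:hard}

Deciding quantified Boolean formulas is \PS-complete \citep{SM}, so hardness follows from the next theorem.

\begin{theorem}\label{thm:hard}
From a quantified Boolean formula, one can compute in polynomial time a data set and a test point $x$ with the following property.
For all step sizes $\eta_t\in(0,1]$ with $\sum_t\eta_t=\infty$, $P(x)\ge0.99$ if the formula is true, and $P(x)\le0.01$ if it is false.
The data can be required to have either of these forms.
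\begin{enumerate}
\item \textbf{(Separable case.)} The data is rational and separable, and exactly one example attains the margin $\gamma=1/2$.
\item \textbf{(Binary case.)} All training points and $x$ lie in $\{0,1\}^d/\sqrt d$.
\end{enumerate}
\end{theorem}

A nonexpansive map cannot amplify a signal, which is an obstacle to simulating a machine step by step.
The reduction instead uses a computation with no feedback, placing each stage at a much smaller scale than the one before.
It has three parts.
\begin{enumerate}
\item Circuits of running maxima evaluate quantified formulas (Lemma~\ref{lem:qbf}).
\item Gradient descent simulates such circuits (Lemma~\ref{lem:sim}).
\item A strongly convex part converts the numbers in the simulation into binary features (Lemma~\ref{lem:binary}).
\end{enumerate}

\subsection{Circuits of running maxima}

A \emph{circuit} consists of functions $Y=(Y_1,\dots,Y_m)$ of a time $s\ge0$, where $Y_1(s):=1$ and $Y_2(s):=s$.
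Each \emph{gate} $k\ge3$ has a set $F_k$ of one or two integer linear forms $f(Y)=\sum_{l<k}c_lY_l$ with $c_1\le0$, and computes
\[
Y_k(s):=\max\Big\{0,\ \max_{f\in F_k}\ \max_{s'\le s}f(Y(s'))\Big\}.
\]
A \emph{signal} is an integer linear combination of the $Y_k$, and one signal $\psi(Y)$ is designated the \emph{output}.
Let the integer $C\ge2$ bound the $\ell_1$ norms of the coefficients of $\psi$ and of all the forms.
By induction, $Y_k(0)=0$ and $Y_k$ is $C^{k-2}$-Lipschitz for $k\ge2$.

Each of the following operations on signals costs one gate.
\begin{itemize}
\item The running maximum $\run(U)(s):=\max_{s'\le s}U(s')$.
The form $U-U(0)$ yields $\run(U)-U(0)$.
\item The pointwise maximum, and hence the minimum, of $\Lambda$-Lipschitz signals $U$ and $U'$, for an integer $\Lambda$.
With $c:=\max\{U(0),U'(0)\}$, the forms $U+\Lambda s-c$ and $U'+\Lambda s-c$ are nondecreasing, so they yield $\max\{U,U'\}+\Lambda s-c$.
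\end{itemize}

\begin{lemma}\label{lem:qbf}
From a quantified formula with $N$ variables, one can compute in polynomial time a circuit whose output at every $s\ge2^N$ is $1$ if the formula is true, and $-1$ otherwise.
\end{lemma}

\begin{proof}
Write the formula as $\mathsf Q_{N-1}\beta_{N-1}\cdots\mathsf Q_0\beta_0\,\varphi(\beta)$, with $\varphi$ in conjunctive normal form.
Use the signal $\min\{s,2^N\}$ in place of $s$ below.
All signals named below are then constant after time $2^N$, so it suffices to consider $s\in[0,2^N]$.

\emph{Enumerating assignments.}
Put $\rho_N:=s-1$, and for $k=N-1,\dots,0$ put
\[
\beta_k:=\min\{1,\max\{0,\rho_{k+1}-2^k+1\}\},\qquad\rho_k:=\rho_{k+1}-2^k\beta_k .
\]
At an integer time $s\ge1$, the $\beta_k$ are the binary digits of $s-1$.
Let $U_0:=\varphi(\beta)$, with $\min$, $\max$ and $1-\beta_k$ as the connectives.
These signals are all $2^{N^2}$-Lipschitz.

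\emph{Remembering a value.}
Put $T_N:=s$ and $T_k:=\min\{T_{k+1},2^{k+1}-T_{k+1}\}$, so that $T_k$ is the distance from $s$ to $2^{k+1}\mathbb Z$.
Then $2^k-T_k$ is the distance to the nearest odd multiple of $2^k$.
If $s^*$ is such a multiple, the $3$-Lipschitz signal $Z_k:=s-2(2^k-T_k)$ satisfies
\[
Z_k(s^*)=s^*,\qquad Z_k(s)\le s^*-|s-s^*|\quad\text{for }0\le s\le s^*+2^k .
\]
If $U_k$ is $\Lambda_k$-Lipschitz, then $U_k+\Lambda_kZ_k$ is therefore maximized over this interval at $s^*$.
Consequently the $5\Lambda_k$-Lipschitz signal
\[
D_k:=\run(U_k+\Lambda_kZ_k)-\Lambda_k(s-2^k)
\qquad\text{satisfies}\qquad D_k(s^*+2^k)=U_k(s^*).
\]

\emph{Evaluating quantifiers.}
Take $\Lambda_k:=5^k2^{N^2}$.
Let $U_{k+1}:=\max\{U_k,D_k\}$ if $\mathsf Q_k=\exists$, and $U_{k+1}:=\min\{U_k,D_k\}$ otherwise.
Then $U_{k+1}(j2^{k+1})$ combines $U_k((2j-1)2^k)$ with $U_k(2j\cdot2^k)$.
By induction, $U_k(j2^k)$ is the truth value of $\mathsf Q_{k-1}\beta_{k-1}\cdots\mathsf Q_0\beta_0\,\varphi$ when $(\beta_{N-1},\dots,\beta_k)$ spells $j-1$.

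The output is $2U_N-1$.
There are polynomially many operations, each with coefficients of polynomial bit length, so the resulting forms also have polynomial bit length.
\end{proof}

\subsection{Simulation: separable case}

Fix a circuit with $m\ge3$ and an integer horizon $H\ge1$, and let $n:=3+\sum_k|F_k|$.
Let $Q$ be the least power of two which is at least $(10nCH)^{10m}$, and set
\[
K:=400nH,\qquad W_k:=Q^{m+3-k},\qquad\kappa:=Q^{-2m-7}.
\]
The data lies in $\R^{m+1}$, with basis $e_0,\dots,e_m$.
Its $n$ examples are $z_i:=\frac12\big((1+\kappa_i)e_0+a_i\big)$, specified as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
example & $\kappa_i$ & $a_i$\\\hline
anchor, $i=0$ & $0$ & $0$\\
fast timer, $i=1$ & $Q^2\kappa$ & $Q^2\kappa W_1e_1$\\
slow timer, $i=2$ & $\kappa$ & $K\kappa W_2e_2$\\
one for each form $\sum_lc_lY_l\in F_k$ & $\kappa$ & $Q^2\big(e_k/W_k-\sum_{l<k}c_le_l/W_l\big)$
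\end{tabular}
\end{center}
For the output $\psi(Y)=\sum_l\psi_lY_l$, the test point is $x:=\frac Q2\sum_l\psi_le_l/W_l$.

Here $|a_i|\le1/2$, $|z_i|\le1$ and $|x|\le1$.
The maximum margin direction is $e_0$, and only the anchor attains the margin $1/2$.
In particular $\nu=1$, $V=\R e_0$, and $P(x)=\sigma(\ip{\bar r}{x})$.

Informally, the anchor makes coordinate $0$ grow forever, which switches off example $i$ at rate $\kappa_i$.
The fast timer switches off early and leaves a constant in coordinate $1$.
The slow timer then raises coordinate $2$, which plays the role of $s$.
A gate example raises coordinate $k$ whenever that coordinate falls behind its form.
It also disturbs earlier coordinates, but these have larger scales $W_l$ and barely move.

The binary case will need some tolerance for error.
Call $(w_t)$ a \emph{perturbed run} if $w_0=0$ and
\[
w_{t+1}=w_t+\eta_t\sum_ip_{i,t}z_i,\qquad
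p_{i,t}:=\frac{\sigma(-\ip{z_i}{w_t}-\xi_{i,t})}{n},\qquad
|\xi_{i,t}|\le\frac{e^{-\theta_t/2}}{10},
\]
where $h_t:=\frac{\eta_t}4\sum_ip_{i,t}\le\frac14$ and $\theta_t:=\sum_{j<t}h_j$.
Gradient descent is the case $\xi=0$.
Since $\ip{z_i}{z_j}\ge1/8$, whatever the values of $\xi$,
\begin{equation}\label{eq:margin}
\ip{z_i}{w_t}\ge\theta_t/2 .
\end{equation}

\begin{lemma}\label{lem:sim}
For every perturbed run there are $\Gamma\ge\sqrt Q$, a time $t_0$, and a nondecreasing sequence $(s_t)$ such that
\[
\Big|\frac{\ip{w_t}{x}}{\Gamma}-\psi(Y(s_t))\Big|\le Q^{-1/2}\qquad\text{for all }t\ge t_0 .
\]
Moreover $s_{t_0}\le Q^{-1/2}$, the increments of $(s_t)$ are at most $Q^{-1/2}$, and $s_t\ge H$ for all large $t$.
\end{lemma}

The proof appears in the appendix.
Combining Lemmas~\ref{lem:qbf} and \ref{lem:sim} with $H=2^N$ gives the separable case of Theorem~\ref{thm:hard}, since every entry of the data has $\cO(m\ln Q)$ bits.

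\subsection{Simulation: binary case}

The data above has polynomially many bits per entry, and the decomposition $S\oplus S^\perp$ offers a way to remove them.
A point which appears equally often with both labels belongs to the strongly convex part, and pulls its own prediction to $1/2$.
In effect it imposes a linear equation on the weights.
Equations with binary coefficients can force a block of weights into the ratios $\pm1,\pm2,\pm4,\dots$, and a binary feature vector can then spell out any number.

\begin{lemma}\label{lem:binary}
From the preceding data and $x$, one can compute in polynomial time labeled points in $\{0,1\}^d$ and a test point $\chi\in\{0,1\}^d$ with the following property.
If $(w^{\rm b}_t)$ is gradient descent on the new data, with $\eta_t\in(0,1]$ and $\sum_t\eta_t=\infty$, then $\ip{w^{\rm b}_t}{\chi}-\ip{w_t}{x}\to0$ for some perturbed run $(w_t)$.
\end{lemma}

Dividing all points by $\sqrt d$ has the same effect on predictions as dividing the step sizes by $d$.
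Lemma~\ref{lem:binary} therefore completes the proof of Theorem~\ref{thm:hard}.

\subsection{Consequences}

The usual way to describe implicit bias is to name an objective which the limit minimizes.
Theorem~\ref{thm:hard} rules this out for $\bar r$, even if the objective is nonconvex and depends on the data.

\begin{corollary}
Fix the step sizes.
Suppose a polynomial-time algorithm assigns a value in $\mathbb Q\cup\{\infty\}$ to each data set and each vector of some fixed polynomial bit length.
If, for all separable data, every minimizing vector is within distance $1$ of $\bar r$, then $\mathsf P^{\mathsf{NP}}=\PS$.
\end{corollary}

\begin{proof}
Binary search with an $\mathsf{NP}$ oracle finds a minimizer $v$.
In the separable construction, $|x|\le1$ and $|\ip{\bar r}{x}|>1$, so the sign of $\ip{v}{x}$ decides the formula.
\end{proof}

The simulation also has an unconditional consequence.

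\begin{corollary}
For each $d\ge5$ there are at most $2d$ examples in $\R^d$, separable with margin $1/2$, and a test point whose predicted probability passes between $[0,0.01]$ and $[0.99,1]$ at least $2^{d-4}$ times.
\end{corollary}

\begin{proof}
Let $N:=d-4$.
The signal $2T_0-1$ from the proof of Lemma~\ref{lem:qbf} needs a circuit with $m=N+3$.
It is $2$-Lipschitz and alternates between $-1$ and $1$ at the times $0,1,\dots,2^N$.
Apply Lemma~\ref{lem:sim} with $H=2^N$.
\end{proof}

\section{Computing the limit}\label{sec:space}

The vectors $u_k$ are nonzero and orthogonal.
By Theorem~\ref{thm:conv}, the iterates on separable data thus stay within bounded distance of a ray exactly when $\nu=1$.
For such data, the lower bound is tight.

\begin{theorem}\label{thm:space}
Let $\eta_t=1$.
Given separable rational data of depth one and $\epsilon\in(0,1)$, the vector $\bar r$ can be computed to within $\epsilon$ in space polynomial in the input length and $\ln(1/\epsilon)$.
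\end{theorem}

Running gradient descent directly does not prove this, as doubly exponentially many steps may be needed, and the later ones are doubly exponentially short.
Instead, steps are merged using the following estimate, where $\Phi(w):=w-\nabla\cR(w)$.

\begin{lemma}\label{lem:merge}
If $k$ is a positive integer with $k\cR(w)\le h$, then $|\Phi^k(w)-(w-k\nabla\cR(w))|\le h^2$.
\end{lemma}

\begin{proof}
The risk decreases along the iterates and $|\nabla\cR|\le\cR$, so $|\Phi^j(w)-w|\le h$ for $j\le k$.
By convexity, $\cR\le\cR(w)$ on the segment from $w$ to $\Phi^j(w)$.
Since $\nabla^2\cR\preceq\cR\cdot I$, it follows that $|\nabla\cR(\Phi^j(w))-\nabla\cR(w)|\le h\cR(w)$.
Sum over $j<k$.
\end{proof}

The rest of the proof is in the appendix.
Whether polynomial space also suffices for nonseparable data, or for larger depth, is left open.

\section{Related work}\label{sec:related}

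The closest descriptions of the limit are those of \citet{JT} and \citet{Soudry}.
The latter treat separable data.
They show that $w_t-u_1\ln t$ is bounded for almost all data, identify its limit when the support vectors span the data, and introduce the recursion \eqref{eq:uk} for degenerate data.
Theorem~\ref{thm:conv} combines their recursion with the subspace $S$, and obtains convergence by an argument in the style of \citet{Opial}.
Similar iterated logarithms occur in the gradient flows of \citet{HKKP}.
Convergence of all predictions is the same as convergence in the astral space of \citet{DST}.

Several works compare gradient descent with the regularization path.
\citet{JDST} match their directions for general losses.
\citet{WBTY} show that the distance between the paths vanishes under a support vector condition, and can diverge without it.
More recently, \citet{Tarmoun} study step-size-dependent components outside the span of the support vectors, and \citet{XJ} approximate trajectories from large initializations by a geometric ideal path.
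The computational complexity of the limit does not seem to have been considered.
Certain classes of regularizers have been excluded in other models, including matrix factorization \citep{RC}, ReLU neurons \citep{VS}, and stochastic convex optimization \citep{Dauber}.

The closest hardness result is due to \citet{CRW}, who show that online gradient descent for support vector machines can simulate polynomial space.
There the examples are processed one at a time in a prescribed order, and the update is discontinuous.
Here the update is smooth and uses the full batch, and one data set works for all small step sizes.
The idea that the path of an algorithm can be hard even when its problem is easy comes from work on the simplex method \citep{APR,DS,FS}.
The triangle waves in Lemma~\ref{lem:qbf} are the iterated folds used for depth separation by \citet{Tel}, and the link between a one-sided constraint and a running maximum is Skorokhod's reflection formula.

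\appendix

\section{Omitted proofs from Section~\ref{sec:struct}}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
With $\Delta_i:=\ip{z_i}{d_t}$,
\begin{equation}\label{eq:expand}
|d_{t+1}|^2=|d_t|^2+2\eta_t\sum_i\Delta_i\big(p_i(w_t)-\omega_i\big)+|d_{t+1}-d_t|^2 .
\end{equation}
By the mean value theorem, $a:=p_i(w_t)/p_i(\tilde w_t)$ equals $e^{-\vartheta\Delta_i}$ for some $\vartheta\in[1/(1+e^M),1]$.
With $b:=\omega_i/p_i(\tilde w_t)\ge0$, the $i$th summand is $\vartheta^{-1}p_i(\tilde w_t)(a-b)\ln(1/a)$.
It remains to show $(a-b)\ln(1/a)\le(1-b)^2$.

The left side is positive only when $a$ lies strictly between $b$ and $1$.
If $b<a<1$, use $\ln(1/a)\le(1-a)/a$ and $(a-b)/a\le1-b$.
If $1<a<b$, both $b-a$ and $\ln a$ are at most $b-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
\emph{The construction.}
Problem \eqref{eq:uk} is feasible for $k=1$.
Suppose it is feasible for some $k$.
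Then $u_k$ also minimizes the linear function $\ip{u_k}{\cdot}$ under the same constraints, and the dual optima of this linear program are the multipliers.
By strict complementarity, the program has an optimum $u'$ which is tight exactly on $I_k$.
The vector $u'-u_k$ is orthogonal to $V_k$ and has positive margin on $J_k$, so the next problem is feasible.
Since $0\ne u_k\in V_k\cap V_{k-1}^\perp$, it follows that $\nu\le d$.

Some multiplier $q$ is positive on all of $I_k$.
On $V_k\cap V_{k-1}^\perp$, it gives $\ip{u_k}{v}=\sum_iq_i\ip{z_i}{v}$, and the map $v\mapsto(\ip{z_i}{v})_{i\in I_k}$ is injective.
The objective in \eqref{eq:vk} is therefore strictly convex and coercive.

Call $I_0\cup\dots\cup I_\nu$ the \emph{core}; it spans $V$.
Put $q^*_i:=p_i(\bar v)$ on $I_0$, and $q^*_i:=e^{-\ip{z_i}{v_\nu}}/n$ on the rest of the core.
For $i\in I_k$, note that $\ip{z_i}{v_\nu}=\ip{z_i}{v_k}$.
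The optimality conditions for $\bar v$ and \eqref{eq:vk} thus give constants $c_{ki}$ with
\begin{equation}\label{eq:kkt}
\sum_{i\in I_0}q_i^*z_i=0,\qquad u_k=\sum_{i\in I_k}q^*_iz_i+\sum_{i\in I_0\cup\dots\cup I_{k-1}}c_{ki}z_i .
\end{equation}

\emph{A reference path.}
Fix any $r\in V^\perp$ and let $\tilde w_t:=v_\nu+r+\sum_ku_kL_k(\tau_t)$.
Write $\tilde p_i:=p_i(\tilde w_t)$; functions of $\tau$ are evaluated at $\tau_t$.
For $i\in I_k$, let $\omega_i$ be the average of $q^*_iL_k'+\sum_{l>k}c_{li}L_l'$ over $[\tau_t,\tau_{t+1}]$.
Outside the core, let $\omega_i:=0$.
By \eqref{eq:kkt}, $\tilde w_{t+1}=\tilde w_t+\eta_t\sum_i\omega_iz_i$.

The derivatives satisfy $L_k'=e^{-(L_1+\dots+L_k)}$ and $L'_{k+1}=L'_k/(1+L_k)$.
Over one step, each changes by a factor $1+\cO(1/(1+\tau_t))$.
There are two kinds of examples.
\begin{itemize}
\item If $i\in I_k$, then $\ip{z_i}{\tilde w_t}=\ip{z_i}{v_\nu}+L_1+\dots+L_k$.
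Both $\tilde p_i$ and $\omega_i$ equal $q_i^*L_k'\,(1+\cO(1/(1+L_k)))$.
Hence $\omega_i>0$ for large $t$, and $(\tilde p_i-\omega_i)^2/\tilde p_i=\cO(L_k'/(1+L_k)^2)$.
\item If $i$ is outside the core, there are $k\ge1$ and $\delta>0$ with $\ip{z_i}{u_l}=1$ for $l<k$ and $\ip{z_i}{u_k}=1+2\delta$.
Later logarithms are $o(L_k)$, so $(\tilde p_i-\omega_i)^2/\tilde p_i=\tilde p_i=\cO(L_k'e^{-\delta L_k})$.
\end{itemize}
In particular, the margins of $\tilde w_t$ are bounded below.
Both error bounds are decreasing integrable functions of $\tau$, and any such function $f$ has $\sum_t\eta_tf(\tau_t)\le f(0)+\int_0^\infty f$.
Also $\sum_t|d_{t+1}-d_t|^2<\infty$.
By Lemma~\ref{lem:compare}, $|d_t|^2$ is nonincreasing up to summable errors, so it converges.

\emph{Identifying the limit.}
As $d_t$ is bounded, there is $c>0$ with $\Delta_i(p_i(w_t)-\tilde p_i)\le-2c\tilde p_i\Delta_i^2$.
Therefore
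\[
\Delta_i\big(p_i(w_t)-\omega_i\big)\le-c\tilde p_i\Delta_i^2+\frac{(\tilde p_i-\omega_i)^2}{4c\tilde p_i}.
\]
Summing \eqref{eq:expand} gives $\sum_t\eta_t\sum_i\tilde p_i\Delta_i^2<\infty$.
On the core, $\tilde p_i=\Omega(L_\nu')$, and $\sum_t\eta_tL_\nu'(\tau_t)=\infty$.
Hence $\Pi_Vd_t\to0$ along a subsequence.

Taking $r=0$, a further subsequence of $d_t$ converges to some $\bar r\in V^\perp$.
Taking $r=\bar r$ instead, $|d_t|$ converges and has a subsequence tending to zero, so $d_t\to0$.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:hard}}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Put $\delta:=(2K+C+4)/Q$.
The choice of $Q$ ensures $33n\le\sqrt Q$ and
\begin{equation}\label{eq:Q}
11Km(2C)^m\le Q/C,\qquad 30Ke^{-Q}/\kappa\le1/Q,\qquad132\,nmC^{2m+1}\delta\le Q^{-1/2}.
\end{equation}
Indeed, with $G:=10nCH\geq 80$, the three left sides are at most $G^{m+4}/C$, $Q^{2m+8}e^{-Q}$, and $3G^{2m+4}/Q$, while $Q\ge G^{10m}$.

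Write $w_t=2(g_te_0+w'_t)$ with $w_t'=\sum_{k=1}^mW_kX_k(t)e_k$, so that $\ip{w_t}{x}=Q\psi(X(t))$.
With the probability vector $\pi_{i,t}:=p_{i,t}/\sum_jp_{j,t}$, the update reads
\[
g_{t+1}=g_t+h_t\sum_i\pi_{i,t}(1+\kappa_i),\qquad w'_{t+1}=w'_t+h_t\sum_i\pi_{i,t}a_i .
\]
Thus $\theta_t\le g_t\le2\theta_t$.
Moreover $\theta_t\to\infty$, since otherwise $w_t$ would be bounded and $h_t=\Omega(\eta_t)$.
Sums will be compared with integrals through
\begin{equation}\label{eq:riemann}
\int_{\theta_t}^{\theta_{t+1}}e^{-\lambda\theta}\,d\theta\le h_te^{-\lambda\theta_t}\le\frac43\int_{\theta_t}^{\theta_{t+1}}e^{-\lambda\theta}\,d\theta
\qquad(0<\lambda\le1).
\end{equation}

\emph{Step 1: no example falls far behind the anchor.}
Define
\[
\mu_{i,t}:=\ip{z_i-z_0}{w_t}=\kappa_ig_t+\ip{a_i}{w_t'},\qquad
\Psi_t:=\sum_ie^{-\mu_{i,t}}\ge1,\qquad\pi^*_{i,t}:=e^{-\mu_{i,t}}/\Psi_t .
\]
Let $\epsilon:=e^{-\theta_t/2}$.
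By \eqref{eq:margin}, $np_{i,t}$ is $e^{-\ip{z_i}{w_t}}$ divided by a number in $[e^{-\epsilon/10},e^{\epsilon/10}+\epsilon]$.
The endpoints have ratio at most $1+2\epsilon$, so $\pi_{i,t}$ and $\pi^*_{i,t}$ agree within this factor.
Consequently $\hat a:=\sum_i\pi_{i,t}a_i$ and $a^*:=\sum_i\pi^*_{i,t}a_i$ satisfy $|\hat a-a^*|\le\epsilon$.

As a function of $w'$, $\ln\Psi$ is $1$-smooth with gradient $-a^*$, and it is nonincreasing in $g$.
Hence
\[
\ln\Psi_{t+1}-\ln\Psi_t\le-h_t\ip{a^*}{\hat a}+\frac{h_t}2|\hat a|^2\le\frac{h_t}2|\hat a-a^*|^2\le\frac{h_te^{-\theta_t}}2 .
\]
By \eqref{eq:riemann}, these increments sum to at most $2/3<\ln2$.
So $\Psi_t\le2n$, and for all $i$ and $t$,
\begin{equation}\label{eq:soft}
\mu_{i,t}\ge-\ln(2n),\qquad\frac{e^{-\mu_{i,t}}}{6n}\le\pi_{i,t}\le3e^{-\mu_{i,t}} .
\end{equation}

\emph{Step 2: gates do not overshoot.}
With $\alpha_i(t):=\sum_{j<t}h_j\pi_{i,j}$, define the nondecreasing sequences
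\[
B_1:=\kappa_1\alpha_1,\qquad B_2:=K\kappa\alpha_2,\qquad
B_k:=\frac{Q^2}{W_k^2}\sum_{i\text{ in gate }k}\alpha_i\quad(k\ge3).
\]
Here $B_l$ is the contribution to $X_l$ of its own examples.
A gate $k>l$ contributes at most $C(W_k/W_l)^2B_k\le CQ^{-2}B_k$ in absolute value.

Call $t$ \emph{good} if $\sum_kB_k(t)\le Q/C$.
At a good time, $|X_l-B_l|\le1/Q$ and $|X_l|\le Q$ for all $l$.
Since $\kappa_1W_1^2$ and $K\kappa W_2^2$ are at most $1/Q$, the timers then satisfy $|\mu_{i,t}-\kappa_ig_t|\le1$.
Thus \eqref{eq:soft} gives
\begin{equation}\label{eq:timer}
\frac{e^{-2\kappa_i\theta_t}}{6en}\le\pi_{i,t}\le3e\cdot e^{-\kappa_i\theta_t}\qquad(i=1,2).
\end{equation}
The example $i$ of a form $f\in F_k$ has $\mu_{i,t}=\kappa g_t+Q^2(X_k-f(X))$, so at a good time
\begin{equation}\label{eq:gate}
\Big|\frac{\mu_{i,t}-\kappa g_t}{Q^2}-\big(B_k(t)-f(B(t))\big)\Big|\le\frac{C+1}Q .
\end{equation}
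Let $M_k(t):=\max\{0,\max_{f\in F_k}\max_{j\le t}f(B(j))\}$.

Time $0$ is good.
Suppose $t\ge1$ and all times before $t$ are good.
By \eqref{eq:riemann} and \eqref{eq:timer}, $B_1(t)\le4e\le11$ and $B_2(t)\le11K$.

For a gate $k$, call a step $j<t$ \emph{slack} if $B_k(j)\ge M_k(j)+(C+2)/Q$.
At such a step, \eqref{eq:gate} gives $\mu_{i,j}\ge\kappa\theta_j+Q$ for each example of the gate.
By \eqref{eq:soft}, \eqref{eq:riemann} and \eqref{eq:Q}, all slack steps together add at most $8e^{-Q}/\kappa\le1/Q$ to $B_k$.
Any single step also adds at most $1/Q$, and step $0$ is not slack.
Starting from the last step which is not slack,
\begin{equation}\label{eq:upper}
B_k(t)\le M_k(t)+(C+4)/Q\le M_k(t)+\delta .
\end{equation}
In particular $B_k(t)\le C\max_{l<k}B_l(t)+1$, so every $B_k(t)$ is at most $11K(2C)^m$.
By \eqref{eq:Q}, $t$ is good.
All times are therefore good, and \eqref{eq:timer}--\eqref{eq:upper} always hold.

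\emph{Step 3: gates keep up.}
Let $t_1$ be the last time with $\kappa\theta_{t_1}\le Q$.
For $j\le t_1$, \eqref{eq:soft} gives $\mu_{i,j}-\kappa g_j\ge-3Q$.
By \eqref{eq:gate}, $B_k(j)\ge f(B(j))-\delta$ for $f\in F_k$.
As $B_k$ is nonnegative and nondecreasing, for every $t$,
\begin{equation}\label{eq:lower}
B_k(t)\ge M_k(\min\{t,t_1\})-\delta .
\end{equation}

\emph{Step 4: the timers run one after the other.}
Let $b:=\lim_tB_1(t)$.
From \eqref{eq:riemann} and \eqref{eq:timer},
\begin{gather*}
\frac1{33n}\le b\le11,\qquad b-B_1(t)\le11e^{-\kappa_1\theta_t},\\
B_2(\infty)\ge\frac K{33n}\ge12H,\qquad B_2(\infty)-B_2(t_1)\le11Ke^{1-Q}\le\delta .
\end{gather*}
Let $t_0\le t_1$ be the first time with $\kappa_1\theta_{t_0}\ge Q$.
Then $|B_1(t)-b|\le\delta$ for $t\ge t_0$, whereas $B_2(t_0)\le K\kappa\theta_{t_0}\le2K/Q\le\delta$.

Define $s_t:=B_2(\min\{t,t_1\})/b$.
Both $s_{t_0}$ and the increments of $(s_t)$ are at most $\delta/b\le Q^{-1/2}$, and $s_t\ge H$ for $t\ge t_1$.

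\emph{Step 5: induction over the gates.}
For $k\ge2$, let $\varepsilon_k:=\max_{2\le l\le k}\sup_t|B_l(t)-bY_l(s_t)|$.
Step 4 gives $\varepsilon_2\le\delta$.

Fix $k\ge3$ and $f\in F_k$, and compare $f(B(j))$ with $bf(Y(s_j))$.
\begin{itemize}
\item For $j\ge t_0$, they differ by at most $C\varepsilon_{k-1}+C\delta$.
\item For $j<t_0$, $0\le bY_l(s_j)\le C^{l-2}\delta$ for $l\ge2$.
Since $c_1\le0$, both numbers are at most $C\varepsilon_{k-1}+C^m\delta$.
\end{itemize}
In either case their positive parts differ by at most $C\varepsilon_{k-1}+C^m\delta$.
Furthermore $f(Y(\cdot))$ is $C^m$-Lipschitz, and the grid $(s_j)$ starts at $0$ and has mesh at most $\delta/b$.
It follows that, for every $t$,
\[
|M_k(t)-bY_k(s_t)|\le C\varepsilon_{k-1}+2C^m\delta .
\]
Since $s_t=s_{\min\{t,t_1\}}$, inequalities \eqref{eq:upper} and \eqref{eq:lower} give $\varepsilon_k\le C\varepsilon_{k-1}+3C^m\delta$.
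Hence $\varepsilon_m\le3mC^{2m}\delta$.

For $t\ge t_0$ and every $l\geq1$, therefore, $|X_l(t)-bY_l(s_t)|\le4mC^{2m}\delta$.
With $\Gamma:=Qb\ge\sqrt Q$,
\[
\Big|\frac{\ip{w_t}{x}}\Gamma-\psi(Y(s_t))\Big|\le33n\cdot C\cdot4mC^{2m}\delta\le Q^{-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:binary}]
Define $L$ by $2^{-L}=\kappa/2$.
Every entry of $x$ and of the $z_i$ is an integer multiple of $2^{-L}$, with absolute value below $1$.

\emph{The data.}
Replace each of the $m+1$ coordinates by a block of $3L$ coordinates $(\mathsf a_j,\mathsf b_j,\mathsf c_j)_{0\le j<L}$, so $d=3L(m+1)$.
The \emph{constraint points} of a block are the binary vectors representing the linear forms
\[
\mathsf a_j+\mathsf b_j,\qquad\mathsf a_j+\mathsf c_j\qquad(j<L),
\qquad\qquad\mathsf b_j+\mathsf c_j+\mathsf a_{j+1}\qquad(j<L-1).
\]
Their common kernel in the block is spanned by $\phi:=2^{-L}(2^j,-2^j,-2^j)_{j<L}$, and $|\phi|^2=1-4^{-L}$.

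Let $S$ be the span of all constraint points, and let $U:\R^{m+1}\to\R^d$ send $e_l$ to the copy of $\phi$ in block $l$.
Then $\Pi_{S^\perp}=cUU^\top$, where $c:=|\phi|^{-2}\in[1,2]$.
Binary expansion provides $\chi_i,\chi\in\{0,1\}^d$ with $U^\top\chi_i=z_i$ and $U^\top\chi=x$.

The new data consists of each $\chi_i$ with label $+1$, together with $D:=64n(20d+1)$ copies of each constraint point with each of the two labels.
Let $n'$ be its size.

\emph{Strong convexity over $S$.}
Prescribe values $(\alpha,\beta,\lambda)$, of total norm $1$, for the three families of forms in a block.
They are attained by
\[
\mathsf a_{L-1}=0,\qquad2\mathsf a_j=\mathsf a_{j+1}+\alpha_j+\beta_j-\lambda_j,\qquad\mathsf b=\alpha-\mathsf a,\qquad\mathsf c=\beta-\mathsf a .
\]
Here $2|\mathsf a|\le|\mathsf a|+\sqrt3$, so this solution has norm at most $\sqrt3|\mathsf a|+1\le4$.
The matrix of constraint points thus has all nonzero singular values at least $1/4$.

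Let $\cR_S$ be the part of the new risk due to constraint points.
It depends only on $\Pi_Sw$, and $\nabla\cR_S(0)=0$.
Since $\sigma'\ge1/8$ on $[-1,1]$, its Hessian on $S$ lies between $D/(64n')$ and $1$ wherever $|\Pi_Sw|\le1/10$.

\emph{The iterates.}
Put $w_t:=cU^\top w_t^{\rm b}$, $\xi_{i,t}:=\ip{\chi_i}{\Pi_Sw^{\rm b}_t}$, and $\eta_t':=\eta_tn/n'$.
Then $\ip{\chi_i}{w^{\rm b}_t}=\ip{z_i}{w_t}+\xi_{i,t}$.
As $U^\top$ annihilates $S$, the sequence $(w_t)$ obeys the update of a perturbed run with step sizes $c\eta'_t\le1$, and $h_t\le\eta_t'$.

It remains to show that $\zeta_t:=\sqrt d\,|\Pi_Sw^{\rm b}_t|$ is at most $e^{-\theta_t/2}/10$.
This holds at $t=0$.
If it holds at time $t$, then \eqref{eq:margin} gives $\sum_ip_{i,t}\le2e^{-\theta_t/2}$, and so
\[
\zeta_{t+1}\le\Big(1-\frac{\eta'_tD}{64n}\Big)\zeta_t+2d\eta_t'e^{-\theta_t/2}
\le(1-\eta'_t)\frac{e^{-\theta_t/2}}{10}\le\frac{e^{-\theta_{t+1}/2}}{10}.
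\]
Since $|\xi_{i,t}|\le\zeta_t$, the sequence $(w_t)$ is a perturbed run.
Finally, $|\ip{w_t^{\rm b}}{\chi}-\ip{w_t}{x}|\le\zeta_t\to0$.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:space}}

\begin{proof}[Proof of Theorem~\ref{thm:space}]
Below, $E$ stands for bounds of the form $2^{\rm poly}$, where the polynomial is in the input length and $\ln(1/\epsilon)$, and may change between occurrences.
The vector $u_1$ solves a rational convex quadratic program, so it has polynomial bit length and is computable in polynomial time.
Since $\nu=1$, the set $I_1$ consists of all its tight constraints, which determines $V$.
Moreover $|u_1|=1/\gamma\le E$, and $\ip{z_i}{u_1}\ge1+\delta$ for all $i\notin I_1$, for some $\delta\in[1/E,1]$.

\emph{A stopping time.}
Let $q$ be a multiplier; it satisfies $\sum_iq_i=|u_1|^2\le E$.
Apply Lemma~\ref{lem:compare} with
\[
\tilde w_t:=u_1\ln(1+t),\qquad\omega_i:=q_i\ln\frac{2+t}{1+t},\qquad M:=n .
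\]
Here $p_i(\tilde w_t)\le1/(n(2+t))$, with equality on $I_1$, so the sum in the lemma is at most $E/(1+t)$.
Therefore $|w_t-\tilde w_t|^2\le E\ln(2+t)$.

Once $\ln t\ge E$, every $i\notin I_1$ consequently has $p_i(w_t)\le t^{-1-\delta/2}/n$.
Only these examples move $\Pi_{V^\perp}w_t$.
Summing the tail gives a time $T$ with $\ln T\le E$ and
\[
|\Pi_{V^\perp}w_t-\bar r|\le\epsilon/2\qquad\text{for all }t\ge T .
\]
The risk bound gives $E_0\in[1,E]$ with $\cR(w_t)\le E_0/(1+t)$ for $t\le T$.

\emph{The algorithm.}
Choose $h\in[1/E,1]$ so small that $J:=\lceil22E_0\ln(1+T)/h\rceil$ satisfies $2Jh^2\le\epsilon/2$.
Start from $\hat w_0:=0$.
In each round $j<J$, pick a power of two $k_j\ge1$ such that $k_j\cR(\hat w_j)\ge h/4$, and either $k_j=1$ or $k_j\cR(\hat w_j)\le h$.
Let $\hat w_{j+1}$ be $\hat w_j-k_j\nabla\cR(\hat w_j)$, rounded to within $h^2$.
Return $\Pi_{V^\perp}\hat w_J$.

\emph{Accuracy.}
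Let $t_j:=k_0+\dots+k_{j-1}$; this number is never stored.
Because $\cR$ is convex and $1/4$-smooth, $\Phi$ is nonexpansive.
Lemma~\ref{lem:merge} and induction give $|\hat w_j-w_{t_j}|\le2jh^2\le\epsilon/2$.

Since $\ln\cR$ is $1$-Lipschitz, whenever $t_j\le T$,
\[
k_j\ge\frac h{4e\,\cR(w_{t_j})}\ge\frac{h(1+t_j)}{11E_0}.
\]
Each such round raises $\ln(1+t_j)$ by at least $h/(22E_0)$.
Hence $t_J\ge T$, and the output is within $\epsilon$ of $\bar r$.

\emph{Space.}
Each round moves $\hat w_j$ by at most $2$.
So $|\hat w_j|$, $|\ln\cR(\hat w_j)|$ and $\ln k_j$ are all at most $E$, as is the counter $j$.
Every round can therefore be carried out in floating point arithmetic, with mantissas and exponents of polynomial length.
\end{proof}

\end{document}
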